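\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\widetilde{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On bounded decision regions of neural networks\\ with arbitrary architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the feedforward architectures, given as arbitrary directed acyclic graphs, for which no choice of weights produces a bounded component of a decision region. The criterion is a condition on disjoint paths. It is the same for all continuous, monotonic, non-affine activation functions and can be checked in polynomial time. It replaces the sufficient width condition of Beise, Dias Da Cruz and Schr\"oder by a necessary and sufficient one. We also determine, for every architecture, the exact degrees in which a decision region can have non-trivial homology, and we show that the highest such degree is NP-hard to compute.
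\end{abstract}

\section{Introduction}

Universal approximation theorems such as \cite{Cy} concern networks that are allowed to grow, and they say little about a given architecture. One obstruction that holds at every depth and for all weights is topological. If no layer is wider than the input, then no decision region has a bounded component \cite{BDS}; see also \cite{HS,Jo}.

Width is a natural parameter for fully connected layered networks. For networks that are sparse, have skip connections, or read their input in portions, it is misleading in both directions. Section~\ref{secEx} contains an architecture with arbitrarily wide layers that cannot enclose a point. It also contains one with two neurons per layer that can do so in every input dimension. We therefore ask which property of the wiring forces decision regions to be unbounded, and which other holes it forbids. Both questions are answered by an integer $\kappa(G)$ that depends only on the graph $G$ of the network.

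We use the following terminology. An \emph{architecture} $G$ is a finite directed acyclic graph whose nodes are divided into a set $I$ of $d\geq1$ \emph{inputs}, a set $O$ of $m\geq 2$ \emph{outputs}, \emph{neurons}, and \emph{linear nodes}. Inputs have no incoming edges and outputs have no outgoing edges. Linear nodes model, for instance, the summations in a residual network. Given $x\in\R^d$, real weights $w_{uv}$ and biases $b_v$, we put $y_u=x_u$ for $u\in I$ and
\begin{equation}\label{node}
y_v=\sigma_v\Big(b_v+\sum_{u\to v}w_{uv}y_u\Big)\qquad (v\notin I).
\end{equation}
Here $\sigma_v$ is the activation function $\sigma$ if $v$ is a neuron, and the identity otherwise. The \emph{network function} is $F(x)=(y_l)_{l\in O}$. We call $\sigma:\R\to\R$ \emph{admissible} if it is continuous, monotonic (not necessarily strictly) and not affine. For a set $X$ of nodes we write $y_X=(y_v)_{v\in X}$.

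Paths are directed and may consist of a single node. Disjoint paths have no node in common. An \emph{open box} is a product of $d$ non-empty open intervals, possibly all of $\R^d$. By $\Ht_i$, $i\geq0$, we denote reduced singular homology with integer coefficients, with $\Ht_i(\emptyset)=0$.

\section{Related work}

The sets under study are the following.

\begin{definition}
For a network function $F$ and $j\in O$ let $g_j=\max_{l\neq j}F_l-F_j$. The \emph{decision region} of class $j$ is $C_j=\{g_j<0\}$. We write $D_j=\{g_j>0\}$ for the set on which class $j$ is beaten.
\end{definition}

Nguyen, Mukkamala and Hein \cite{NMH} proved that the decision regions of pyramidal networks with full rank weight matrices and bijective increasing activation are connected. The starting point of the present work is a theorem of Beise, Dias Da Cruz and Schr\"oder that needs neither rank nor surjectivity assumptions.

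\begin{theorem}[{\cite[Theorem 2]{BDS}}]\label{thmBDS}
Consider a layered network in which every layer, including the output layer, has at most $d$ nodes. If $\sigma$ is ReLU, or is continuous and strictly monotonic, then no $C_j$ has a bounded connected component.
\end{theorem}

Related statements for scalar outputs are due to Hanin and Sellke \cite{HS}, Johnson \cite{Jo}, and Grigsby and Lindsey \cite{GL}. General monotonic activations are treated in \cite{BD}, and Ren and Lim \cite{RL} study obstructions that come from linking numbers. Bounds on the size of Betti numbers in terms of widths and depth are given in \cite{BS,EG}.

Closest to our question is the work of Kuehn and Kuntz \cite{KK}. They classify fully connected layered networks with smooth activations by the critical points they can have, according to the position of wide layers and bottlenecks. For residual networks, Lin and Jegelka \cite{LJ} showed that skip connections remove the obstruction of Theorem~\ref{thmBDS}. Kuehn, Kuntz and W\"ohrer \cite{KKW} showed that it returns in certain ranges of the weights.

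These results concern particular families of architectures. To our knowledge, no criterion for general graphs has been given, either for bounded components or for higher homology. Our proofs combine several known ideas. Perturbing to invertible weights and injective activations follows \cite{BDS,HS,Jo}. The change of coordinates in Lemma~\ref{lemEx} is in the spirit of coupling layers \cite{DKB}. The link between disjoint paths and generic ranks goes back to Lindstr\"om \cite{Li}. Lemmas~\ref{lemMV} and~\ref{lemLov} are known in substance, and their proofs are included for completeness.

\section{Results}

We first define $\kappa(G)$. We then bound the homology of $D_j$ for all weights (Proposition~\ref{propUp}) and construct weights that attain the bound (Proposition~\ref{propLow}). The main result, Theorem~\ref{thmMain}, follows from these two statements.

Decisions do not change if the same number is added to all outputs. To account for this, let $G^+$ be $G$ with one more input $*$, joined to every output by an edge whose weight is fixed to $1$. If $*$ has the value $t$, the outputs of $G^+$ are $F_l(x)+t$.

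Let $Z$ be the set of all neurons and outputs. For disjoint node sets $A,S$ of $G^+$ let $N_S(A)$ be the set of out-neighbours of $A$ in $S$, and let
\[
\nu_S(A)=\text{the maximum number of disjoint paths inside $S$ from $N_S(A)$ to $Z$.}
\]
If there are no linear nodes, then simply $\nu_S(A)=|N_S(A)|$.

\begin{definition}
A \emph{cage} of size $k$ is a pair $(S,T)$ of disjoint node sets of $G$ with $|T|=k$ such that
\begin{enumerate}
\item[(i)] $S$ contains all outputs and no input, and from every node of $S$ a path inside $S$ leads to an output;
\item[(ii)] there are $k$ disjoint paths that start at inputs, avoid $S$, and end at the nodes of $T$;
\item[(iii)] $\nu_S(A)>|A|$ for every non-empty $A\subset T\cup\{*\}$.
\end{enumerate}
The largest size of a cage is denoted by $\kappa(G)$.
\end{definition}

Since $(O,\emptyset)$ is a cage, $0\leq\kappa(G)\leq d$. Informally, $k$ independent signals arrive at $T$, and every group of them fans out to more nodes than it has members. This reflects the fact, also used in \cite{BDS}, that $k+1$ half-spaces are needed to enclose a point of $\R^k$.

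We use Menger's theorem: the maximum number of disjoint paths from one node set to another equals the minimum size of a node set meeting all such paths. For $B$ disjoint from $S$ it has the following consequence.
\begin{itemize}
\item[(M)] There are $|B|$ disjoint paths that start in $B$, continue inside $S$ and end in $Z\cap S$ if and only if $\nu_S(A)\geq|A|$ for all $A\subset B$.
\end{itemize}
Necessity is clear. For sufficiency, a set that meets all such paths and omits exactly the part $A$ of $B$ has at least $|B|-|A|+\nu_S(A)$ elements.

Our first lemma is the Mayer--Vietoris argument behind the topological Helly theorem, cf.\ \cite{De}.

\begin{lemma}\label{lemMV}
Let $U_1,\dots,U_r\subset\R^d$ be open and let $q\geq-1$. Suppose that $\Ht_i(\bigcup_{l\in\Lambda}U_l)=0$ whenever $\Lambda\neq\emptyset$ and $i\geq q+|\Lambda|$. Then $\Ht_i(\bigcap_l U_l)=0$ for $i>q$. If $q\geq0$, then $\Ht_{q+r-1}(\bigcup_lU_l)$ embeds into $\Ht_q(\bigcap_lU_l)$.
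\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=1$ being trivial. Let $V=U_1\cap\dots\cap U_{r-1}$. Both $V$ and $U_r$ have no homology above degree $q$. The sets $U_l\cup U_r$, $l<r$, satisfy the hypothesis with $q+1$, and their intersection is $V\cup U_r$. Hence $V\cup U_r$ has no homology above degree $q+1$, and $\Ht_{q+r-1}(\bigcup_l U_l)$ embeds into $\Ht_{q+1}(V\cup U_r)$. Both claims now follow from the exact sequence
\[
\Ht_{i+1}(V)\oplus\Ht_{i+1}(U_r)\to\Ht_{i+1}(V\cup U_r)\to\Ht_i(V\cap U_r)\to\Ht_i(V)\oplus\Ht_i(U_r).\qedhere
\]
\end{proof}

Next we move the coordinates of the input space forward through $G^+$. For a set $X$ of nodes, let $S(X)$ be the set of nodes from which some path disjoint from $X$ leads to an output. Let $T(X)$ be the set of nodes of $X$ with an out-neighbour in $S(X)$. We call $X$ a \emph{front} if it contains no output and is the set of end nodes of $d+1$ disjoint paths that start at the inputs of $G^+$ and avoid $S(X)$. For example, $I\cup\{*\}$ is a front.

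For a front $X$, the set $S(X)$ satisfies (i), and $*\in T(X)$. Every in-neighbour of $S(X)$ lies in $S(X)\cup T(X)$, so the outputs are functions of $y_{T(X)}$. Given weights, biases and $\sigma$, we call $X$ a \emph{chart} if $(x,t)\mapsto y_X$ is a homeomorphism of $\R^{d+1}$ onto $\R^X$.

\begin{lemma}\label{lemEx}
Let $X$ be a front and $S=S(X)$. Let $A$ be an inclusion-minimal non-empty subset of $T(X)$ with $\nu_S(A)\leq|A|$. Then there are a set $Y\subset S$ with $|Y|=|A|$ and a non-zero polynomial $\Delta$ in the weights of $G$ such that $X'=(X\setminus A)\cup Y$ has the following properties.
\begin{enumerate}
\item Either $X'$ contains an output, or $X'$ is a front and $S(X')\subsetneq S$.
\item Every output outside $X'$ is a function of $y_{X'\setminus O}$.
\item If $\sigma$ is a homeomorphism of $\R$, $\Delta\neq0$ and $X$ is a chart, then $X'$ is a chart.
\end{enumerate}
\end{lemma}

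\begin{proof}
We have $\nu_S(\{a\})\geq1$ for $a\in T(X)$, and $\nu_S$ is monotone. By minimality, $\nu_S(A)=|A|$ and $\nu_S(A')\geq|A'|$ for all $A'\subset A$. Menger's theorem gives $Y\subset S$ with $|Y|=|A|$ that meets all paths inside $S$ from $N_S(A)$ to $Z$. By (M) there are $|A|$ disjoint paths from $A$ through $S$ to $Z\cap S$. Each meets $Y$ exactly once. Stopping them there gives disjoint paths $\gamma_a$, $a\in A$, from $A$ onto $Y$.

Let $R$ be the set of nodes reachable from $N_S(A)\setminus Y$ by a path inside $S\setminus Y$, and let $S'=S\setminus(R\cup Y)$. By the choice of $Y$, all nodes of $R$ are linear. The interior nodes of the $\gamma_a$ lie in $R$. By the definition of $R$,
\begin{equation}\label{noedge}
\text{there is no edge from $A\cup R$ to $S'$.}
\end{equation}

1. Suppose that $Y$ contains no output, and take a path to an output that avoids $X'$. If it met $A\cup R$, its part after the last such node would be non-empty and would avoid $X\cup R\cup Y$. That part would lie in $S'$, contradicting \eqref{noedge}. Hence the whole path lies in $S'$, and $S(X')\subset S'$. Appending the $\gamma_a$ to the paths of the front $X$ shows that $X'$ is a front.

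2. By \eqref{noedge}, all in-neighbours of $S'$ lie in $S'\cup(X'\setminus O)$. Thus $y_{S'}$ is a continuous function of $y_{X'\setminus O}$. The outputs outside $X'$ belong to $S'$.

3. Substitute the affine equations of the nodes of $R$ into the equations of the nodes of $Y$. The latter become
\begin{equation}\label{elim}
y_v=\sigma_v\Big(\sum_{a\in A}M_{va}y_a+\ell_v(y_{S'},y_{X'})\Big),\qquad v\in Y.
\end{equation}
Here $\ell_v$ is affine, and $M_{va}$ is the sum of the products of the weights along all paths from $a$ to $v$ with interior in $R$. Put $\Delta=\det M$.

To see that $\Delta$ is not the zero polynomial, give weight $1$ to the edges of the $\gamma_a$ and weight $0$ to the other edges of $G$. Then the column of $a\neq *$ is the unit vector of the end node of $\gamma_a$. If $*\in A$, its column has the entry $1$ in the one remaining row. So $\Delta=\pm1$.

For each prescribed $y_X$, the equations \eqref{node} with $v\in S$ have a unique solution $y_{X\cup S}$, and it depends continuously on $y_X$. Under the assumptions of part 3 the same is true for each prescribed $y_{X'}$. One first computes $y_{S'}$, then $y_A$ from \eqref{elim}, and finally $y_R$. Therefore $y_X\mapsto y_{X'}$ is a homeomorphism from $\R^X$ onto $\R^{X'}$.
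\end{proof}

For $J\subset I$ we define the \emph{$J$-reduction} of $G$. Start with $X=I\cup\{*\}$. As long as $X$ is a front and $T(X)\setminus J$ has a non-empty subset $A$ with $\nu_{S(X)}(A)\leq|A|$, choose a minimal such $A$ and replace $X$ by $X'$. By Lemma~\ref{lemEx}, the number of steps is at most the number of nodes. We fix one run for each $J$ and call its final set $X_J$. Note that $J\subset X_J$.

If $X_J$ contains an output, put $n_J=0$. Otherwise $\big(S(X_J),\,T(X_J)\setminus(J\cup\{*\})\big)$ is a cage, because the stopping condition is exactly (iii). In that case let $n_J$ be its size. In both cases
\begin{equation}\label{nJ}
n_J\leq\min\{\kappa(G),\,d-|J|\}.
\end{equation}

\begin{proposition}\label{propUp}
Let $n=\max_{J\subset I}n_J$ and let $\sigma$ be admissible. For all weights and biases, every $j\in O$ and every open box $Q$, we have $\Ht_i(D_j\cap Q)=0$ for $i\geq n$.
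\end{proposition}

\begin{proof}
Assume first that $\sigma$ is a homeomorphism and that none of the finitely many polynomials $\Delta$ occurring in the reductions vanishes. Then every $X_J$ is a chart. Write $Q=\prod_{u\in I}Q_u$ and $B_u=\{x\in\R^d:x_u\in Q_u\}$. Fix $J\subset I$, and put $B=\bigcup_{u\in J}B_u$ and $U=D_j\cup B$. We claim that
\begin{equation}\label{union}
\Ht_i(U)=0\qquad\text{for } i\geq n+|J|.
\end{equation}

Consider the open subsets
\[
V_1=(U\times\R)\cup\{t<-F_j(x)\},\qquad V_2=(U\times\R)\cup\{t>-\max_{l\neq j}F_l(x)\}
\]
of $\R^{d+1}$. They deformation retract along vertical lines onto the graphs of $-F_j-1$ and $1-\max_{l\neq j}F_l$, so they are contractible. Their intersection is $U\times\R$. With $U^+=V_1\cup V_2$, the Mayer--Vietoris sequence gives $\Ht_i(U)\cong\Ht_{i+1}(U^+)$. In terms of the outputs $y_l=F_l(x)+t$ of $G^+$,
\[
U^+=\{y_j<0\}\cup\bigcup_{l\neq j}\{y_l>0\}\cup(B\times\R).
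\]
We describe this set in the chart $X_J$.

Suppose that $X_J$ contains an output $o$. By part 2 of Lemma~\ref{lemEx}, $U^+$ is the union of a half-space $\{\pm y_o>0\}$ and a set that is invariant under translations of the coordinate $y_o$. Moving $y_o$ linearly to $\pm1$ deforms $U^+$ onto a hyperplane, so $U^+$ is contractible.

Otherwise, membership in $U^+$ depends only on the coordinates in $T(X_J)\cup J$. Their number is $e=n_J+1+|J|$. Thus $U^+$ is homotopy equivalent to an open subset of $\R^e$, and such a set has no homology in degrees $\geq e$ \cite[Proposition 3.29]{Ha}. This proves \eqref{union}.

Any non-empty union of the slabs $B_u$ is star-shaped about a point of $Q$. Together with \eqref{union}, this shows that $D_j$ and the $d$ slabs satisfy the hypothesis of Lemma~\ref{lemMV} with $q=n-1$. Their intersection is $D_j\cap Q$, and the assertion follows.

Now let $\sigma$ and the weights be arbitrary. Let $c$ be a reduced $i$-cycle in $D_j\cap Q$ with $i\geq n$. Choose a bounded open box $Q'\subset Q$ containing its support, and $\varepsilon>0$ with $g_j>2\varepsilon$ on the support. Replace $\sigma(s)$ by the homeomorphism $\sigma(s)\pm\delta s$, where the sign matches the monotonicity of $\sigma$. Move the weights slightly off the zeros of the polynomials $\Delta$, and raise $b_j$ by $\varepsilon$. If $\delta>0$ and the change of weights are small enough, the new function $\tilde g_j$ satisfies $g_j-2\varepsilon<\tilde g_j<g_j$ on $Q'$. Then $c$ is a cycle in $\{\tilde g_j>0\}\cap Q'$ and bounds there by the first part. This set is contained in $D_j\cap Q$.
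\end{proof}

The converse needs two more lemmas. The first is a consequence of Lov\'asz's theorem on Dilworth truncations \cite{Lo} and Rado's theorem \cite{Ra}.

\begin{lemma}\label{lemLov}
Let $(V_a)_{a\in B}$ be finitely many subspaces of $\R^r$ with $\dim\sum_{a\in A}V_a>|A|$ for all non-empty $A\subset B$. For $\lambda\in\R^r$ and $p_a,q_a\in V_a$ put
\[
c_a=\ip{\lambda}{p_a}q_a-\ip{\lambda}{q_a}p_a\in V_a\cap\lambda^\perp .
\]
Then the $c_a$ are linearly independent for all $(\lambda,p,q)$ outside the zero set of a non-zero polynomial.
\end{lemma}

\begin{proof}
Otherwise there is a minimal $A\subset B$ such that $(c_a)_{a\in A}$ is dependent for all parameters. Fix parameters at which all proper subfamilies are independent and all $\ip{\lambda}{p_a}$ are non-zero. The span $W$ of $(c_a)_{a\in A}$ has dimension $|A|-1$ and is spanned by any $|A|-1$ of these vectors. If only $q_a$ varies, then $c_a$ runs through $V_a\cap\lambda^\perp$ and stays in the span of the others. Hence $V_a\subset W+\R p_a$ for $a\in A$.

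Near the fixed parameters there is a relation $\sum_{a\in A}\mu_ac_a=0$ with smooth, non-vanishing coefficients. Differentiating it with respect to $\lambda$ in a direction $\eta$ gives
\[
\sum_{a\in A}\mu_a\big(\ip{\eta}{p_a}q_a-\ip{\eta}{q_a}p_a\big)\in W.
\]
Since $\ip{\lambda}{p_a}q_a\equiv\ip{\lambda}{q_a}p_a$ modulo $W$, this means
\[
\sum_{a\in A}\frac{\mu_a\ip{\eta}{c_a}}{\ip{\lambda}{p_a}}\,p_a\in W.
\]
As $\eta$ varies, the coefficient vectors fill a space of dimension $\dim W=|A|-1$. So the $p_a$ span at most a line modulo $W$. Therefore $\dim\sum_{a\in A}V_a\leq|A|$, a contradiction.
\end{proof}

A \emph{variant} of $\sigma$ is a function $s\mapsto\alpha\sigma(\beta s+\gamma)+\delta$. A network whose neurons use variants of $\sigma$ can be rewritten with $\sigma$ itself, on the same graph, by changing weights and biases.

\begin{lemma}\label{lemAct}
An admissible $\sigma$ has a variant $\pi$ whose only zero is $0$. It also has a variant $\tau$ with $\tau(0)=0$ and $\tau(s)>s$ for all sufficiently small $s\neq0$.
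\end{lemma}

\begin{proof}
The non-empty level sets of $\sigma$ are uncountably many disjoint intervals, so one of them is a single point $s_0$. Put $\pi(s)=\sigma(s_0+s)-\sigma(s_0)$.

For $\tau$ we may assume that $\sigma$ is non-decreasing. Take an interval $[a,b]$ on which $\sigma$ is not affine, and let $\alpha_0>0$ be the slope of its chord. Passing to $-\sigma(-s)$ if necessary, we may assume that $\sigma$ is somewhere below the chord. For small $\gamma>0$, the function $\sigma(s)-\alpha_0s-\gamma s^2$ attains its minimum over $[a,b]$ at an interior point $s_1$, and $\alpha=\alpha_0+2\gamma s_1>0$. Then $\sigma(s_1+s)-\sigma(s_1)\geq\alpha s+\gamma s^2$ for small $s$. Put $\tau(s)=(\sigma(s_1+s)-\sigma(s_1))/\alpha$.
\end{proof}

\begin{proposition}\label{propLow}
Let $G$ have a cage of size $k\geq1$, let $\sigma$ be admissible and let $j\in O$. There are weights and biases such that $F$ depends only on $k$ coordinates $x'\in\R^k$, with $g_j<0$ at $x'=0$ and $g_j>0$ on a sphere around $0$ in $\R^k$. In particular $\Ht_{k-1}(D_j)\neq0$. If $k=d$, then $C_j$ has a bounded component.
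\end{proposition}

\begin{proof}
Let $(S,T)$ be the cage. We use variants of $\sigma$. All biases, and all weights not specified below, are zero.

\emph{Linear nodes of $S$.} For $v\in S$ define $\beta_v\in\R^{Z\cap S}$ to be the unit vector $e_v$ if $v\in Z$, and $\sum_{v\to u\in S}w_{vu}\beta_u$ if $v$ is linear. For $a\in T\cup\{*\}$ let $V_a$ be the span of the $\beta_v$ with $v\in N_S(\{a\})$. Thus $V_*=\R^O$. We choose the weights from the linear nodes of $S$ into $S$ such that
\[
\beta_v\neq0\quad(v\in S),\qquad \dim\sum_{a\in A}V_a\geq\nu_S(A)\quad(A\subset T\cup\{*\}).
\]
Each condition says that some minor does not vanish, so it is enough to satisfy each one separately. Given $A$, take $\nu_S(A)$ disjoint paths as in the definition of $\nu_S$, and stop each at its first node in $Z$. With weight $1$ on their edges and $0$ elsewhere, the vectors $\beta_v$ of their initial nodes are distinct unit vectors. For $\beta_v\neq0$ use a single path, which exists by (i).

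\emph{Multipliers.} By (iii), Lemma~\ref{lemLov} applies to the spaces $V_a$. We obtain $\lambda$ and linearly independent vectors $c_a\in V_a\cap\lambda^\perp$, $a\in T\cup\{*\}$, which in addition satisfy
\[
\ip{\lambda}{\beta_v}\neq0\quad(v\in S),\qquad \mu_l:=\lambda_l\,c_{*,l}>0\quad(l\in O\setminus\{j\}).
\]
Indeed, the first condition holds on a dense open set of parameters. The second is open and holds for $\lambda=(1,\dots,1)$, $p_*=e_j$, $q_*=\sum_{l\in O\setminus\{j\}}e_l$. Since $\ip{\lambda}{c_*}=0$, we get $\lambda_jc_{*,j}=-\sum_{l\neq j}\mu_l$. In particular $c_{*,l}\neq0$ for all $l\in O$.

\emph{The remaining weights.} Give weight $1$ to the edges of the paths in (ii), and let the neurons on these paths use $\pi$. Let $x'$ consist of the inputs at which the paths start. Then $y_T$ is a continuous function of $x'$ that vanishes exactly at $x'=0$. For $a\in T$ choose the weights from $a$ into $S$ such that $\sum_v w_{av}\beta_v=c_a$.

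Let $S_0$ be the set of neurons in $S$. For each $v\in S_0$ pick an out-neighbour $v'\in S$ and put $w_{vv'}=\lambda_v/\ip{\lambda}{\beta_{v'}}$. Let $v$ use $\tau_v=\tau$ if $\lambda_v>0$, and $\tau_v(s)=-\tau(-s)$ if $\lambda_v<0$.

Let $z\in\R^{Z\cap S}$ be the vector of the weighted sums arriving at the nodes of $Z\cap S$. Eliminating the linear nodes gives
\begin{equation}\label{zeq}
z=\sum_{a\in T}y_ac_a+\sum_{v\in S_0}\tau_v(z_v)\,w_{vv'}\beta_{v'}.
\end{equation}
Finally, divide the weights entering each output $l$ by $c_{*,l}$, so that $F_l=z_l/c_{*,l}$. Taking the scalar product of \eqref{zeq} with $\lambda$ yields
\begin{equation}\label{key}
\sum_{l\neq j}\mu_l\,(F_l-F_j)=\sum_{v\in S_0}\lambda_v\big(\tau_v(z_v)-z_v\big).
\end{equation}

\emph{Conclusion.} At $x'=0$ we have $z=0$ and $g_j=0$. For small $x'$, each term on the right of \eqref{key} is non-negative and vanishes only if $z_v=0$. Suppose that $g_j\leq0$ at such an $x'$. Then each term on the left is non-positive, so all terms vanish. Hence $z_v=0$ on $S_0$, and all $F_l$ have a common value $s$. Now \eqref{zeq} reads $s\,c_*=\sum_{a\in T}y_ac_a$. Linear independence gives $y_T=0$, that is, $x'=0$.

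So $g_j>0$ on a small sphere. Raising $b_j$ slightly preserves this and makes $g_j$ negative at $0$. The sphere does not bound in $D_j$, because $D_j\subset(\R^k\setminus\{0\})\times\R^{d-k}$. If $k=d$, it surrounds the component of $C_j$ that contains $0$.
\end{proof}

For $P\subset O$ with $|P|\geq2$, let $G_P$ be $G$ with the outputs outside $P$ deleted. Put
\[
h_j(G)=\max\big\{\kappa(G_P)-|P|+1:\ j\in P\subset O,\ |P|\geq2\big\}\ \geq-1.
\]
For two classes, $h_j(G)=\kappa(G)-1$. We can now prove the main theorem.

\begin{theorem}\label{thmMain}
Let $G$ be an architecture with $d$ inputs, let $\sigma$ be admissible and let $j\in O$.
\begin{enumerate}
\item There are weights and biases for which $C_j$ has a bounded connected component if and only if $\kappa(G)=d$.
\item Let $i\geq0$. There are weights and biases for which $\Ht_i(C_j)\neq0$ if and only if $i\leq h_j(G)$. For $i>h_j(G)$ one also has $\Ht_i(C_j\cap Q)=0$ for every open box $Q$.
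\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{propUp} and~\ref{propLow} give $\kappa(G)\leq\max_Jn_J$. Together with \eqref{nJ},
\begin{equation}\label{kappa}
\kappa(G)=\max_{J\subset I}n_J .
\end{equation}
Thus Proposition~\ref{propUp} holds with $n=\kappa(G)$.

1. If $\kappa(G)=d$, apply Proposition~\ref{propLow}. Conversely, let $C$ be a bounded component of $C_j$ and let $x_0\in C$. Then $g_j=0$ on $\partial C$. Lower $b_j$ by $\varepsilon=|g_j(x_0)|/2$, so that the new set $D_j$ is $\{g_j+\varepsilon>0\}$. The set $K=\{x\in\overline C:g_j(x)+\varepsilon\leq0\}$ is a compact subset of $C$ containing $x_0$. Take the sum of those closed cubes of a fine grid that meet $K$. Its boundary is a $(d-1)$-cycle in $C\setminus K\subset D_j$ that generates $\Ht_{d-1}(\R^d\setminus\{x_0\})$. Since $x_0\notin D_j$, we get $\Ht_{d-1}(D_j)\neq0$. Hence $\kappa(G)=d$.

2. Write $h=h_j(G)$ and $U_l=\{x\in Q:F_j(x)>F_l(x)\}$ for $l\neq j$. Let $\emptyset\neq\Lambda\subset O\setminus\{j\}$ and $P=\Lambda\cup\{j\}$. Then $\bigcup_{l\in\Lambda}U_l$ is the set $D_j\cap Q$ of the network function $(-F_l)_{l\in P}$ on $G_P$. It has no homology in degrees $\geq\kappa(G_P)$, and $\kappa(G_P)\leq h+|\Lambda|$. So Lemma~\ref{lemMV} applies with $q=h$ and gives $\Ht_i(C_j\cap Q)=0$ for $i>h$.

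Suppose that $h\geq0$. Take $Q=\R^d$ and a set $P=\Lambda\cup\{j\}$ with $\kappa(G_P)=h+|\Lambda|$. Proposition~\ref{propLow}, followed by a change of sign of the outputs, gives a network on $G_P$ with $\Ht_{h+|\Lambda|-1}(\bigcup_{l\in\Lambda}U_l)\neq0$. By the second statement of Lemma~\ref{lemMV}, the set $\bigcap_{l\in\Lambda}U_l$ contains an $h$-cycle that does not bound there. Make the outputs outside $P$ constant and smaller than the minimum of $F_j$ on this cycle. Then the cycle lies in $C_j\subset\bigcap_{l\in\Lambda}U_l$, so $\Ht_h(C_j)\neq0$.

Finally let $0\leq i<h$. Delete the outgoing edges of the inputs, one input at a time. Each step lowers every $\kappa(G_P)$ by at most one, because one can drop from a cage the path starting at that input. At the end $h_j=-1$. So some intermediate architecture has $h_j=i$, and its network functions are network functions of $G$.
\end{proof}

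The two parts of Theorem~\ref{thmMain} differ in their computational difficulty.

\begin{theorem}\label{thmAlg}
An architecture admits bounded components if and only if $n_\emptyset=d$, and this can be decided in polynomial time. More generally, for each fixed $c$ one can decide in polynomial time whether $\kappa(G)\geq d-c$. Computing $\kappa(G)$ is NP-hard, even for layered architectures with three hidden layers, two outputs and no linear nodes.
\end{theorem}

\begin{proof}
By \eqref{nJ} and \eqref{kappa}, $\kappa(G)\geq d-c$ holds if and only if $n_J\geq d-c$ for some $J$ with $|J|\leq c$. It remains to carry out one step of a reduction in polynomial time.

Call $B\subset T(X)$ \emph{expanding} if $\nu_{S(X)}(A)>|A|$ for all non-empty $A\subset B$. By (M), this holds if and only if, for each $a\in B$, adding a copy of $a$ to $B$ yields a set with $|B|+1$ disjoint paths as in (M). This can be tested by $|B|$ maximum flow computations. If $T(X)\setminus J$ is not expanding, deleting elements one at a time produces a minimal non-expanding subset. This is a valid choice of $A$, and $Y$ is then a minimum cut.

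For hardness we reduce from the vertex cover problem \cite{Ka}. Let $(V,E)$ be a graph with vertex cover number $\theta$. For each $v\in V$ take an input $x_v$ and neurons $v_1,\dots,v_4$. Add the edges $x_v\to v_1\to v_2$, the edges from $v_2$ to $v_3$ and $v_4$, and the edges from $v_3,v_4$ to both outputs. For each $e\in E$ take an input $x_e$ with edges to two neurons $e_1,e_2$. Join both of these to $v_2$ for each end $v$ of $e$. Then $d=|V|+|E|$, and we claim that $\kappa(G)=d-\theta$.

Given a vertex cover $W$, let $S$ consist of the outputs, all $v_3,v_4,e_1,e_2$, and the $v_2$ with $v\in W$. Let $T$ consist of all $x_e$ and the $v_2$ with $v\notin W$. Condition (i) holds because $W$ is a cover, and (ii) is clear. Every node of $T\cup\{*\}$ has two out-neighbours in $S$ that it shares with no other such node, which gives (iii). This cage has size $d-|W|$.

Conversely, let $(S,T)$ be a cage, let $W=\{v:v_2\in S\}$, and let $u$ be the number of edges not covered by $W$. At most $|V|-|W|$ of the paths in (ii) contain a node $v_2$. By (iii), no path ends at a node of out-degree one. So each of the other paths starts at some $x_e$ and ends at $x_e$, $e_1$ or $e_2$. Its end node has an out-neighbour in $S$, and (i) then shows that $e$ is covered by $W$. Hence $|T|\leq d-|W|-u\leq d-\theta$.
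\end{proof}

For fully connected networks the criterion is a lexicographic comparison of widths. It is the counterpart for decision regions of the case distinction made for critical points in \cite{KK}.

\begin{corollary}\label{corLayer}
Let $G$ be fully connected and layered, with hidden layers of $d_1,\dots,d_{L-1}$ neurons and $m$ outputs. Put $(e_0,\dots,e_L)=(d,d_1,\dots,d_{L-1},m-1)$. Then
\[
\kappa(G)=\max_{1\leq l\leq L}\min\{e_0,\dots,e_{l-1},e_l-1\}.
\]
Thus bounded components can occur if and only if some $e_l$ differs from $d$ and the first such $e_l$ is larger than $d$.
\end{corollary}

\begin{proof}
Let $k$ be the minimum belonging to $l$. The layers $l,\dots,L$ together with $k$ nodes of layer $l-1$ form a cage.

Conversely, take a cage of size $k\geq1$. Let $l-1$ be the first layer that meets $T$, and let $A$ be the part of $T$ in it. All $k$ paths meet the layers $0,\dots,l-1$. If $l<L$, then layer $l$ contains $k-|A|$ nodes of the paths and more than $|A|$ nodes of $S$, so $e_l>k$. If $l=L$, then $m=\nu_S(T\cup\{*\})>k+1$, and again $e_l>k$.
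\end{proof}

In particular, Theorem~\ref{thmBDS} remains true with $d+1$ outputs. It fails with $d+2$ outputs when all hidden layers have width $d$.

\begin{remark}
The impossibility statements in Theorem~\ref{thmMain} hold for all weights. They therefore apply to networks with shared or fixed weights, such as convolutional networks. The existence statements assume that the weights can be chosen independently. Monotonicity cannot be omitted: with $\sigma(s)=|s|$, one hidden layer of width $d$ computes $F=(1,\sum_u|x_u|)$, whose first decision region is bounded.
\end{remark}

\section{Examples}\label{secEx}

We evaluate the criterion for three families to which Corollary~\ref{corLayer} does not apply.

\begin{example}[A wide network that cannot enclose a point]
Take a layered network with at least one hidden layer and two outputs. In the input layer and in each hidden layer colour $p$ nodes red, where $1\leq p<d$, and the other nodes blue. Each hidden layer has an arbitrary number $q\geq d$ of blue neurons. Include all edges between consecutive layers except those from a red node to a blue node.

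The $\emptyset$-reduction can exchange the red nodes of each layer for those of the next. For a red node $a$ of the last hidden layer we then have $\nu_S(\{a,*\})=2$, and the outputs enter $X$. So $n_\emptyset=0$, and all components of all decision regions are unbounded.

Now add one edge from a red input to a blue neuron of the first hidden layer. Let $T=I$ and let $S$ consist of all other nodes. A non-empty proper subset of the red inputs has at least $p$ out-neighbours. The set of all red inputs has $p+1$, and a set containing a blue input has $p+q>d$. The node $*$ contributes two more. Hence $\kappa=d$, and this one edge makes bounded components possible.
\end{example}

\begin{example}[Residual networks]
Consider $N\geq1$ blocks $x\mapsto x+u\,\sigma(\ip{w}{x}+b)$ on $\R^d$, as in \cite{LJ}, followed by an affine map to $m$ outputs. The graph has $d$ chains of linear nodes and neurons $v_1,\dots,v_N$. We claim that
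\[
\kappa=\min\{d,\,N+m-2\}.
\]
The upper bound follows from $\nu_S(T\cup\{*\})\leq|Z|=N+m$. For the lower bound, let $T$ consist of that many inputs and let $S$ consist of all non-input nodes. For non-empty $A\subset T$, lead the $|A|$ chains to distinct nodes among $v_2,\dots,v_N$ and the outputs, leaving one output unused. The node $v_1$ is one more path, and the unused output is a further path for $*$. This gives (iii).

The strict inequalities of Proposition~\ref{propLow} survive small perturbations. The weights along the chains may therefore be taken non-zero, and then made equal to $1$ by rescaling the linear nodes. So such a residual network can have a bounded component exactly when $N+m\geq d+2$.
\end{example}

\begin{example}[Unrolled recurrent networks]
Take $N$ layers of $s$ neurons. Layer $l$ is fully connected to the preceding layer, if there is one, and to $p$ inputs of its own, so that $d=Np$. The last layer feeds two outputs. Then
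\[
\kappa=N\min\{p,\,s-1\}.
\]
For the lower bound, let $T$ contain $\min\{p,s-1\}$ inputs of each step and let $S$ consist of all non-input nodes.

For the upper bound, suppose that at least $s$ paths of a cage reach in-neighbours of layer $l$. If some of them ended there, (iii) would force layer $l$ to have more than $s$ nodes. So all of them enter layer $l$, and the argument repeats. Some path then ends at a node $a$ of the last layer, where $\nu_S(\{a,*\})=2$ contradicts (iii). Hence at most $s-1$ paths start at each step.

With independent weights, bounded components are thus possible exactly when $s>p$. For $p=1$, two neurons per layer suffice in every input dimension.
\end{example}

\section{Conclusion}

For continuous, monotonic, non-affine activations, the ability of a network to enclose a point depends only on its graph. It is decided by a condition on disjoint paths that can be tested with maximum flows, and the width condition of \cite{BDS} is a special case of its failure. The same invariant determines all degrees in which decision regions can have homology, although it is NP-hard to compute in general. We have not determined the exact criterion when weights are shared, where our result gives only a necessary condition. Nor have we determined how large the Betti numbers can be in the degrees that the graph allows.

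\end{document}
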